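# CONVERGENCE TO FINITE AND INFINITE SHADOW PRICES IN TAME CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We apply the method of multipliers, with bounded penalty parameters of infinite sum, to a convex program which need not have a Kuhn-Tucker vector. The data are either globally subanalytic (for instance semialgebraic), or real analytic with a nonempty bounded solution set. We prove that every multiplier converges in $[0,\infty]$. Up to a convergent remainder, the multiplier vector is a finite sum of rational powers of $t,\ \log t,\ \log\log t,\dots$, where $t$ is the sum of the penalty parameters. When the optimal value is finite and there is no duality gap, the finite limits are shadow prices for all perturbations that do not relax a constraint with an infinite limit. Convergence can fail for $C^\infty$ data.

## 1. *Introduction.*

Let $f,g^1,\dots,g^m:R^n\to R$ be convex, and let $g=(g^k)$. We study the program

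$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } g^k(x)\le 0,\ k\in P=\{1,\dots,m\}.$$

Each constraint can be read as the budget for one resource. The optimal cost when the budgets change by $e\in R^m$ is $v(e)=\inf\{f(x):g(x)\le e\}$. If $v(0)$ is finite, a Kuhn-Tucker vector is a vector $\lambda\ge0$ of shadow prices:

$$v(e)\ge v(0)-\lambda\cdot e\quad\text{for all } e.\tag{1.1}$$

An unstable program has no such vector. Wolkowicz [20] showed how much of (1.1) survives. Let $P^=$ index the constraints which vanish on the whole feasible set. The other resources have finite prices as long as those in $P^=$ are not increased, while certain increases within $P^=$ have infinite marginal value. The natural price vector therefore lies in $[0,\infty]^m$.

The prices in [20] are computed from an optimal point, the set $P^=$ and a cone of directions of constancy. In practice one finds prices by raising them on the resources in excess demand. The standard rule is the method of multipliers, see [17]. Given $\lambda^0\ge0$, it chooses

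$$x^j\in\operatorname*{argmin}_x\Big\{f(x)+\frac1{2\rho_j}\big|(\lambda^{j-1}+\rho_jg(x))_+\big|^2\Big\},\qquad \lambda^j=(\lambda^{j-1}+\rho_jg(x^j))_+ .\tag{1.2}$$

We assume throughout that these minima exist, as they do when the solution set of (P) is nonempty and bounded, and that

$$\rho_j>0,\qquad \sup_j\rho_j<\infty,\qquad t_j=\rho_1+\dots+\rho_j\to\infty.\tag{1.3}$$

If a Kuhn-Tucker vector exists, then $\lambda^j$ converges to one. If the dual supremum is not attained, then $|\lambda^j|\to\infty$, see [11], [17]. This says nothing about the price of any one resource, which might oscillate forever.

We show that this does not happen when the data are globally subanalytic, or are real analytic with a nonempty bounded solution set. Write $\log_i$ for the $i$-fold iterated logarithm, with $\log_0t=t$. We prove that

$$\lambda^j=p_0(t_j)+p_1(\log t_j)+\dots+p_m(\log_mt_j)+\text{const}+o(1),\tag{1.4}$$

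where each $p_i$ is a finite sum of positive rational powers and depends only on the program. Hence $\lambda^j$ converges in $[0,\infty]^m$. If $v(0)$ is finite and there is no duality gap, the limit is a price vector of the kind sought in [20]. Examples show that $\log_{m-1}$ can occur, and that a bounded price can oscillate when the data are only $C^\infty$. The proof also gives an expansion of the form (1.4), with a bounded remainder, for the orbits of every globally subanalytic nonexpansive map of a Euclidean space.

Earlier work on divergent iterations mostly concerns the leading term. Pazy [15] found the part of a nonexpansive orbit which is linear in time. Andrews, Carpentier and Taylor [1] analyse (1.2) without Kuhn-Tucker vectors. They treat the objective values, the primal iterates and the increments $(\lambda^j-\lambda^{j-1})/\rho_j$, which tend to zero for a feasible program. Bauschke, Douglas and Moursi [4] conjectured that unbounded nonexpansive orbits have a limiting direction, and Ryu [18] disproved this. Limiting directions do exist for gradient trajectories of $C^2$ semialgebraic functions, by Grandjean [9]; see also [12]. A limiting direction gives no information on the prices that grow more slowly or stay bounded.

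The closest precedent for the shape of (1.4) is due to Soudry et al. [19]. They obtained sums of iterated logarithms, with a bounded remainder, for gradient descent on classification losses with exponential tails. Formula (1.4) implies that every linear function of $\lambda^j$ has a limit in $[-\infty,\infty]$, which is convergence in the astral space of [8].

Section 2 collects the tools from tame geometry. Section 3 constructs approximate trajectories for monotone operators. The main theorems and the examples are in Section 4.

## 2. *Preliminaries.*

We call a set *tame* if it is globally subanalytic, that is, definable in the structure $R_{an}$. A map, operator or family is tame if its graph is, and an extended-valued function is tame if its epigraph is. Semialgebraic functions are tame, and so is the restriction to a closed ball of a real analytic function on $R^n$. The word *definable*, used alone, refers to the larger structure $R_{an,\exp}$, which contains the logarithm.

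Both structures are o-minimal [5], [7]. They are closed under first-order constructions such as infima, limits and derivatives, and they admit selections [6]. Curves are considered only for large $t$, and "integrable" means absolutely integrable near $+\infty$. We use two standard facts.

**(F1)** A definable real function of $t$ is eventually $C^2$ and monotone. So a bounded definable curve converges and has an integrable derivative. An integrable one tends to zero, and one which is $O(t)$ has a bounded derivative.

**(F2)** The germs at $+\infty$ of tame functions form the ordered field $K$ of convergent Puiseux series $\sum_{i\le i_0}a_it^{i/q}$. This field is an elementary extension of $R_{an}$. In particular, $C^3$ cell decomposition and the mean value theorem hold for $K$-definable sets and maps, and $\dim(\overline X\setminus X)<\dim X$ for nonempty $X$. See [5], [6], [7].

For a vector $p$ over $K$, let $\deg p$ be the largest exponent occurring in $p$, with $\deg0=-\infty$. The operator $D=t\,\frac{d}{dt}$ acts on $K$ term by term, and $Dt^\alpha=\alpha t^\alpha$.

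We also recall Minty's theorem [3]. A monotone operator $A$ is maximal if and only if $I+A$ is onto. The resolvents $(I+A)^{-1}$ of such operators are exactly the everywhere defined firmly nonexpansive maps. Maximal monotone operators have closed graphs. Examples are $I-T$, for $T$ nonexpansive, and $\partial\phi$, for $\phi$ closed proper convex.

An *expansion of depth* $r$ is a function

$$\Lambda(t)=p_0(t)+p_1(\log t)+\dots+p_r(\log_rt),$$

where each $p_i(s)$ is a finite, possibly empty, sum of terms $as^\alpha$ with $a$ a vector and $\alpha\in(0,1]$ rational. A curve $z$ *has the expansion* $\Lambda$ if $z(t)-\Lambda(t)$ has a finite limit. Each coordinate of $\Lambda$ is either identically zero or asymptotic to a single term $a(\log_it)^\alpha$ with $a\ne0$. Thus two expansions are equal if their difference is bounded along a sequence tending to infinity.

PROPOSITION 2.1. *Let $h_t:R^m\to R^l$ be a tame family of maps with a common Lipschitz constant, and let $h_t(0)$ be bounded. Then there are a tame Lipschitz map $\bar h$ and $\delta>0$ such that, for large $t$,*

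$$|h_t(\eta)-\bar h(\eta)|\le t^{-\delta}\quad\text{whenever }|\eta|\le t^\delta.$$

*Proof.* By (F1) the pointwise limit $\bar h$ exists. It is tame and Lipschitz, and the convergence is uniform on bounded sets. Let $\epsilon(t)$ be the infimum of the $\epsilon>0$ for which $|h_t-\bar h|\le\epsilon$ on the ball of radius $1/\epsilon$. Then $\epsilon(t)$ is tame and tends to zero. By (F2), $\epsilon(t)<t^{-\delta}$ for some $\delta>0$. □

PROPOSITION 2.2. *If $z$ has an expansion of depth $r$ and $h$ is tame and Lipschitz, then $h\circ z$ has an expansion of depth $r$.*

*Proof.* We use induction on $r$, starting from the trivial case $r=-1$ of a convergent curve. Write $z(t)=p_0(t)+y(\log t)$, where $y$ has an expansion of depth $r-1$. Apply Proposition 2.1 to $h_t(\eta)=h(p_0(t)+\eta)-h(p_0(t))$. Since $y(\log t)=O(\log t)$,

$$h(z(t))=h(p_0(t))+\bar h(y(\log t))+o(1).$$

The first term is tame and $O(t)$, so it has an expansion of depth $0$ by (F2). The induction hypothesis applies to $\bar h\circ y$. □

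## 3. *Approximate Trajectories.*

Let $A$ be a tame maximal monotone operator on $R^m$. We seek a definable curve which solves $\dot z\in-Az$ up to an integrable error. The first step reaches an error $O(1/t)$ by removing one power of $t$ at a time, as in the Newton-Puiseux method for differential equations (compare [10]). The difficulty is that $A$ may be nonsmooth and set-valued, and the exponents removed might accumulate.

PROPOSITION 3.1. *There are tame curves $c$ and $w$ such that $w(t)\in tA(c(t))$ and $Dc+w$ is bounded.*

*Proof.* Let $\Gamma\subset K^{2m}$ be the set of germs $p=(c,w)$ with $w(t)\in tA(c(t))$. It is nonempty, closed and $K$-definable. For every $p=(c,w)\in K^{2m}$ put

$$r(p)=Dc+w.$$

The map $r$ is real linear and acts term by term, so $\deg r(p)\le\deg p$. Suppose that the proposition fails. Then $\deg r>0$ on $\Gamma$, and we set

$$\alpha_0=\inf_\Gamma\deg r\ \ge0.$$

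*Step 1: the infimum is not attained.* Let $p=(c,w)\in\Gamma$ and $\alpha=\deg r(p)>0$. By Minty's theorem there is $p'=(c',w')\in\Gamma$ with $w'=-Dc-\alpha(c'-c)$. Then $w'-w=-r(p)-\alpha(c'-c)$, and monotonicity gives $\alpha|c'-c|\le|r(p)|$. So $\deg(c'-c)\le\alpha$, and $r(p')=(D-\alpha)(c'-c)$ has degree less than $\alpha$. Hence

$$\deg r(p)>\alpha_0\quad\text{for all }p\in\Gamma.\tag{3.1}$$

*Step 2: points with small residuals are close.* We claim that

$$\deg(p-p')\le\max\{\deg r(p),\deg r(p')\}\quad\text{for }p,p'\in\Gamma.\tag{3.2}$$

Let $\alpha>0$ denote the maximum, and put $y=c-c'$. By monotonicity,

$$\tfrac12D|y|^2\le(r(p)-r(p'))\cdot y.$$

If $\beta=\deg y>\alpha$, the left side is positive of degree $2\beta$, while the right side has degree at most $\alpha+\beta$. This is impossible, so $\deg y\le\alpha$. The same bound follows for $w-w'=r(p)-r(p')-Dy$.

*Step 3: a minimizing set of least dimension.* Call a $K$-definable set $X\subset\Gamma$ *minimizing* if $\inf_X\deg r=\alpha_0$. If a finite union is minimizing, then so is one of its members. Choose a minimizing set $X$ of least dimension $N$. By (3.1), $N\ge1$.

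Partition $X$ into smooth cells, and then according to which Plücker coordinate of the tangent space is largest in absolute value. On an $N$-dimensional piece, the projection onto the corresponding $N$ coordinates has finite fibres. Apply cell decomposition again and keep a minimizing cell, which must have dimension $N$. After a permutation of the coordinates, we may thus assume that

$$X=\{(\xi,h(\xi)):\xi\in U\},$$

where $U\subset K^N$ is open, $h$ is $C^3$, and each third partial derivative of each component $h_i$ has constant sign on $U$. The entries of the Jacobian $h'$ are, up to sign, ratios of Plücker coordinates to the largest one. So they are at most $1$ in absolute value.

The set $Y=\overline X\setminus X$ lies in $\Gamma$ and has dimension less than $N$. It is therefore not minimizing, and there is a rational $\gamma>\alpha_0$ with $\deg r>\gamma$ on $Y$. Fix $p_1=(\xi_1,h(\xi_1))\in X$ with $\alpha_1=\deg r(p_1)<\gamma$.

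The ball of radius $t^\gamma$ about $\xi_1$ lies in $U$. Otherwise some segment from $\xi_1$ of length at most $t^\gamma$ has a first point outside $U$. Since $h'$ is bounded, the graph of $h$ over the preceding part of the segment has a limit point $p\in Y$ with $\deg(p-p_1)\le\gamma$. Then $\deg r(p)\le\gamma$, contrary to the choice of $\gamma$.

*Step 4: $X$ is nearly affine.* In this ball each $\partial_lh_i$ is bounded by $1$, and is convex or concave along each coordinate line. Hence $|\partial_j\partial_lh_i|\le4t^{-\gamma}$ on the concentric ball of half the radius. (Derivative bounds of this kind are used in [13].)

Let $M$ be the real matrix $\lim_{t\to\infty}h'(\xi_1)$. The convex set $W=\{\xi:\deg(\xi-\xi_1)\le\alpha_1\}$ lies in the smaller ball, and on it $\deg(h'(\xi)-h'(\xi_1))\le\alpha_1-\gamma$. So there is $\delta>0$ with $\deg(h'-M)\le-\delta$ throughout $W$. By the mean value theorem,

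$$\deg\big(h(\xi')-h(\xi)-M(\xi'-\xi)\big)\le\deg(\xi'-\xi)-\delta\quad\text{for }\xi,\xi'\in W.\tag{3.3}$$

*Step 5: the contradiction.* Choose $p=(\xi,h(\xi))\in X$ with

$$\alpha=\deg r(p)<\min\{\alpha_1,\alpha_0+\delta\}.$$

Let $E$ be the set of exponents greater than $\alpha_0$ which occur in $r(p)$. It is finite by (F2) and nonempty by (3.1). Choose $p'=(\xi',h(\xi'))\in X$ with $\deg r(p')<\min E$. By (3.2), $\xi,\xi'\in W$ and $\deg(\xi'-\xi)\le\alpha$.

Let $\eta$ be the sum of the terms of $\xi'-\xi$ whose exponents lie in $E$. Then $\xi+\eta\in W$, and we put $p''=(\xi+\eta,h(\xi+\eta))\in X$. Let $Q$ be the real linear map $\zeta\mapsto(\zeta,M\zeta)$. Since $\alpha-\delta<\alpha_0$, (3.3) gives, modulo terms of degree at most $\alpha_0$,

$$r(p')\equiv r(p)+r(Q(\xi'-\xi)),\qquad r(p'')\equiv r(p)+r(Q\eta).$$

The map $r\circ Q$ acts term by term. For $\beta\in E$, the coefficient of $t^\beta$ in $r(p'')$ therefore equals that in $r(p')$, which is zero. Any other exponent $\beta>\alpha_0$ occurs in neither $r(p)$ nor $r(Q\eta)$. Thus $\deg r(p'')\le\alpha_0$, which contradicts (3.1). □

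An error $O(1/t)$ need not be integrable. We now show that, in the time $s=\log t$, the remaining motion is governed by another tame maximal monotone operator. Because $A$ does not depend on time, the new operator has a translation symmetry, and this lowers the dimension by one.

PROPOSITION 3.2. *There are definable curves $z$ and $u$ such that $z$ has an expansion of depth $m$ and*

$$u(t)\in A(z(t)),\qquad \dot z+u\ \text{ is integrable.}\tag{3.4}$$

*For any such pair, $u$ is bounded.*

*Proof.* The last assertion follows from (F1): $z=O(t)$, so $\dot z$ is bounded, and $\dot z+u\to0$.

We prove existence by induction on $m$, the case $m=0$ being trivial. If $A$ has a zero, take $z$ constant and $u=0$. So suppose that it has none, and take $c,w_0$ from Proposition 3.1. If $c$ were bounded, then $w_0$ would be bounded, and $w_0/t\to0$ would give $0\in A(\lim c)$. Hence

$$c(t)=at^bd+\text{lower terms},\qquad a>0,\quad b>0,\quad|d|=1.$$

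*Step 1: the limit operator.* The operators

$$B_t(y)=tA(c(t)+y)+Dc(t)$$

form a tame family of maximal monotone operators, and $B_t(0)$ contains the bounded vector $w_0+Dc$. So $J_t(0)$ is bounded, where $J_t=(I+B_t)^{-1}$. By Proposition 2.1 there are a tame map $J$ and $\delta>0$ with

$$|J_t\zeta-J\zeta|\le t^{-\delta}\quad\text{for }|\zeta|\le t^\delta.\tag{3.5}$$

The map $J$ is firmly nonexpansive, so $J=(I+B)^{-1}$ for a tame maximal monotone operator $B$. By (3.5), every point of the graph of $B$ is a limit of points of the graphs of $B_t$, and every cluster point of such points lies in the graph of $B$.

*Step 2: the symmetry.* Fix $\sigma\in R$ and put $\tau=t\,(1+\sigma/(abt^b))$. As $t\to\infty$,

$$c(\tau)-c(t)\to\sigma d,\qquad Dc(\tau)-Dc(t)\to b\sigma d,\qquad(\tau/t-1)Dc(t)\to\sigma d.$$

Let $w\in B(y)$, and choose $w_t\in B_t(y_t)$ with $(y_t,w_t)\to(y,w)$. By the definition of $B_t$,

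$$\frac\tau t\big(w_t-Dc(t)\big)+Dc(\tau)\in B_\tau\big(y_t+c(t)-c(\tau)\big).$$

In the limit, $w-\kappa\sigma d\in B(y-\sigma d)$, where $\kappa=1-b$. So the graph of $B$ is invariant under translation by all multiples of $(d,\kappa d)$. Monotonicity gives $\kappa\ge0$, that is, $b\le1$.

Let $\pi$ be the orthogonal projection onto $d^\perp$, and let $B_1$ be the tame operator on $d^\perp$ with graph $\{(\pi y,\pi w):w\in B(y)\}$. It is monotone, because each point of the graph of $B$ can be translated so that $y\cdot d=0$. It is maximal, because $I+B_1$ is onto.

For $\zeta\in d^\perp$ put $h(\zeta)=(\zeta-J\zeta-\kappa J\zeta)\cdot d$. This function is tame and Lipschitz. If $w_1\in B_1(y_1)$ and $\zeta=y_1+w_1$, then $(J\zeta,\zeta-J\zeta)$ projects to $(y_1,w_1)$, since the resolvent of $B_1$ is single-valued. Translating this point, we obtain

$$w_1+\big(h(y_1+w_1)+\kappa\sigma\big)d\ \in\ B(y_1+\sigma d)\quad\text{for all }\sigma\in R.\tag{3.6}$$

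*Step 3: an approximate trajectory for $B$.* By induction there are definable curves $y_1(s)$, $w_1(s)$ which satisfy (3.4) for $B_1$, where $y_1$ has an expansion of depth $m-1$ and $w_1$ converges. By Proposition 2.2, the definable function $H(s)=h(y_1(s)+w_1(s))$ also has an expansion of depth $m-1$.

If $\kappa=0$, then (3.6) and monotonicity force $h$ to be constant, and we take $\sigma(s)=-Hs$. If $\kappa>0$, we take $\sigma=-H/\kappa+H'/\kappa^2$. Then $\sigma'+\kappa\sigma+H=H''/\kappa^2$, and by (F1) $H'$ converges and $H''$ is integrable.

In both cases put $y=y_1+\sigma d$ and $w=w_1+(H+\kappa\sigma)d$. These curves are definable, $w\in B(y)$, $y'+w$ is integrable, and $y$ has an expansion of depth $m-1$. In particular $y+w=O(s)$.

*Step 4: return to $A$.* Let

$$\epsilon(t)=J_t\big(y(\log t)+w(\log t)\big)-y(\log t).$$

This curve is definable, and it is $O(t^{-\delta})$ by (3.5). Also $w(\log t)-\epsilon\in B_t(y(\log t)+\epsilon)$. Put

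$$z=c+y(\log t)+\epsilon,\qquad u=\frac{w(\log t)-\epsilon-Dc}{t}.$$

Then $u\in A(z)$, and

$$\dot z+u=\frac{(y'+w)(\log t)}{t}+\dot\epsilon-\frac\epsilon t.$$

The first term is integrable by the substitution $s=\log t$, the second by (F1), and the third because $\epsilon=O(t^{-\delta})$. Since $b\le1$, the curve $c$ has an expansion of depth $0$. So $z$ has an expansion of depth $m$. □

## 4. *The Limits of the Multipliers.*

Let $\phi$ be a closed proper convex function on $R^m$. A locally absolutely continuous curve $\lambda(t)$ in the domain of $\phi$ is a *descent path* if there is an integrable $\epsilon(t)\ge0$ such that, for almost all $t$,

$$\phi(\mu)\ge\phi(\lambda(t))-\dot\lambda(t)\cdot(\mu-\lambda(t))-\epsilon(t)\quad\text{for all }\mu.\tag{4.1}$$

The case $\epsilon=0$ is the subgradient flow $\dot\lambda\in-\partial\phi(\lambda)$.

THEOREM 4.1. (i) *Let $T:R^m\to R^m$ be tame and nonexpansive in the Euclidean norm. Then there is an expansion $\Lambda$ of depth $m$ such that $T^jx-\Lambda(j)$ is bounded for every $x$.*

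(ii) *Let $\phi$ be a tame closed proper convex function on $R^m$. Then there is an expansion $\Lambda$ of depth $m$ such that $\lambda(t)-\Lambda(t)$ converges for every descent path $\lambda$.*

*Proof.* (i) Take $z,u$ from Proposition 3.2 with $A=I-T$. Then

$$z(j+1)-Tz(j)=\int_j^{j+1}(\dot z+u)\,dt+\int_j^{j+1}(u(j)-u(t))\,dt.$$

Since $\dot u$ is integrable by (F1), these vectors are absolutely summable. As $T$ is nonexpansive, $T^jx-z(j)$ is bounded.

(ii) Take $z,u$ from Proposition 3.2 with $A=\partial\phi$, and put $y=\lambda-z$. We must show that $y$ converges. Adding (4.1) at $\mu=z(t)$ to the subgradient inequality for $u(t)$ gives $(\dot\lambda+u)\cdot y\le\epsilon$. Hence

$$\frac d{dt}\tfrac12|y|^2\le\epsilon+|\dot z+u|\,|y|.\tag{4.2}$$

By Gronwall's inequality, $y$ stays in a closed ball $\mathcal B$ about the origin, of radius $R_0$ say.

We now use Opial's argument with moving comparison points (compare [2]). Put

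$$F_t(\eta)=\phi(z(t)+\eta)+\dot z(t)\cdot\eta,\qquad G_t=F_t-\min_{\mathcal B}F_t.$$

The $G_t$ form a definable family of lower semicontinuous functions, nonnegative on $\mathcal B$. Call a definable curve $a(t)\in\mathcal B$ *admissible* if $G_t(a(t))$ is integrable. By (F1) such a curve converges and $\dot a$ is integrable. Let $S$ be the closure of the set of limits of admissible curves. A definable selection of minimizers of $G_t$ on $\mathcal B$ is admissible, so $S\ne\emptyset$.

For an admissible $a$, (4.1) at $\mu=z+a$ gives

$$\frac d{dt}\tfrac12|y-a|^2+G_t(y)\le G_t(a)+\epsilon+2R_0|\dot a|.$$

The right side is integrable. Therefore $G_t(y(t))$ is integrable and $|y-a|$ converges. It follows that $|y(t)-\eta|$ converges for every $\eta\in S$.

It remains to find a cluster point of $y$ in $S$. Suppose that there is none. Cover the compact set of cluster points by finitely many open balls whose closures miss $S$. Let $Z$ be the union of these closures, intersected with $\mathcal B$. Then $Z$ is compact and semialgebraic, and $y(t)\in Z$ for large $t$. Choose a definable curve $a(t)$ which minimizes $G_t$ on $Z$. Since $G_t(a(t))\le G_t(y(t))$, this curve is admissible. Its limit lies in $Z\cap S$, which is empty. This contradiction completes the proof. □

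The passage to discrete time uses an estimate familiar from the error analysis of the implicit Euler method [14].

COROLLARY 4.1. *Let $\phi$ and $\Lambda$ be as in Theorem* 4.1(ii), *and assume* (1.3). *Then $\lambda^j-\Lambda(t_j)$ converges in each of the following cases:*

(a) *$(\lambda^{j-1}-\lambda^j)/\rho_j\in\partial\phi(\lambda^j)$ for all $j\ge1$;*

(b) *$\phi$ has an $L$-Lipschitz gradient, $\sup\rho_j<2/L$, and $\lambda^j=\lambda^{j-1}-\rho_j\nabla\phi(\lambda^{j-1})$.*

*Proof.* Let $\lambda(t)$ be the piecewise linear curve with $\lambda(t_j)=\lambda^j$. We show that it is a descent path.

(a) Put $u_j=(\lambda^{j-1}-\lambda^j)/\rho_j$ and, for $j\ge2$, $\theta_j=(u_{j-1}-u_j)\cdot u_j$. By monotonicity,

$$0\le2\theta_j\le|u_{j-1}|^2-|u_j|^2.\tag{4.3}$$

On $(t_{j-1},t_j)$, (4.1) holds with the error $\phi(\lambda(t))-\phi(\lambda^j)-u_j\cdot(\lambda(t)-\lambda^j)$. By convexity this is at most its value at $t_{j-1}$, which is at most $\rho_j\theta_j$. The total error is at most $\sum\rho_j^2\theta_j$, and this is finite by (1.3) and (4.3).

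(b) Put $u_j=\nabla\phi(\lambda^j)$ and $\theta_j=(u_{j-1}-u_j)\cdot u_{j-1}$. The same argument, with the endpoints exchanged, bounds the error by $\rho_j\theta_j$. Cocoercivity [3] gives $|u_{j-1}-u_j|^2\le L\rho_j\theta_j$. Hence $(2-L\rho_j)\theta_j\le|u_{j-1}|^2-|u_j|^2$, and again $\sum\theta_j<\infty$. □

We return to (P). Its dual function is $q(\lambda)=\inf_x\{f(x)+\lambda\cdot g(x)\}$, $\lambda\ge0$. We write $\nabla v(0;e)$ for the directional derivative of $v$ at $0$.

THEOREM 4.2. *Suppose that either*

(H1) *$f,g^1,\dots,g^m$ are tame, or*

(H2) *they are real analytic, and the solution set of* (P) *is nonempty and bounded.*

*Then there is an expansion $\Lambda$ of depth $m$, depending only on* (P), *such that $\lambda^j-\Lambda(t_j)$ converges for every sequence satisfying* (1.2) *and* (1.3). *Let $V=\{k:\Lambda_k\not\equiv0\}$. For $k\notin V$, $\lambda_k^j$ has a finite limit $\lambda_k^*$. For $k\in V$,*

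$$\lambda_k^j\sim a_k(\log_{i_k}t_j)^{\alpha_k},\qquad a_k>0,\quad0\le i_k\le m,\quad\alpha_k\in(0,1]\text{ rational}.$$

*Suppose also that $\sup q=v(0)$ is finite, as is the case whenever the solution set is nonempty and bounded. Then $V\subset P^=$, and*

$$v(e)\ge v(0)-\sum_{k\notin V}\lambda_k^*e_k\quad\text{whenever }e_k\le0\text{ for all }k\in V.\tag{4.4}$$

*In particular, every $e$ with $\nabla v(0;e)=-\infty$ increases some resource in $V$. The set $V$ is empty if and only if* (P) *has a Kuhn-Tucker vector.*

*Proof.* We first recall from [17] why (1.2) is a proximal iteration. The optimality condition in (1.2) says that $x^j$ minimizes $f+\lambda^j\cdot g$. With $u_j=(\lambda^{j-1}-\lambda^j)/\rho_j$, the update gives

$$g(x^j)\le-u_j,\qquad q(\lambda^j)=f(x^j)-\lambda^j\cdot u_j.\tag{4.5}$$

For a set $C$ containing all the $x^j$, let $\phi_C(\mu)=-\inf_C(f+\mu\cdot g)$ for $\mu\ge0$, and $\phi_C(\mu)=+\infty$ otherwise. This function is closed, proper and convex. By (4.5), for $\mu\ge0$,

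$$\phi_C(\mu)\ge-f(x^j)+\mu\cdot u_j=\phi_C(\lambda^j)+u_j\cdot(\mu-\lambda^j).\tag{4.6}$$

So $u_j\in\partial\phi_C(\lambda^j)$. Under (H1), $\phi_{R^n}$ is tame and Corollary 4.1(a) applies.

Assume (H2). We claim that the $x^j$ are bounded. By (4.6), $q(\lambda^j)-q(\lambda^{j-1})\ge\rho_j|u_j|^2$ for $j\ge2$. Since $q\le v(0)$, the sum $\Sigma=\sum\rho_j|u_j|^2$ is finite. By (4.3), $|u_j|$ is nonincreasing, so $t_j|u_j|^2\le\Sigma$. The Cauchy-Schwarz inequality gives $|\lambda^j-\lambda^0|^2\le t_j\Sigma$. Thus (4.5) yields

$$f(x^j)\le v(0)+\Sigma+|\lambda^0||u_1|,\qquad g^k(x^j)\le|u_1|.$$

These inequalities define a set with the same recession cone as the solution set [16, Section 8], and the claim follows. Take for $C$ a closed ball containing the $x^j$. Then $\phi_C$ is tame, and Corollary 4.1(a) applies again. Any two runs of the method fit in one ball, so they have the same expansion.

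The assertions about single coordinates follow from the form of $\Lambda$ and from $\lambda^j\ge0$.

Now let $\sup q=v(0)$ be finite. (For a nonempty bounded solution set, see [16, Theorem 30.4].) Along a proximal sequence with $t_j\to\infty$ the function values tend to the infimum [11], so $q(\lambda^j)\to v(0)$.

If $k\notin P^=$, choose a feasible $x$ with $g^k(x)<0$. Then $q(\lambda^j)\le f(x)+\lambda_k^jg^k(x)$, so $\lambda_k^j$ is bounded. Hence $V\subset P^=$.

If $g(x)\le e$ and $e_k\le0$ for $k\in V$, then

$$q(\lambda^j)\le f(x)+\sum_{k\notin V}\lambda_k^je_k.$$

Letting $j\to\infty$ and taking the infimum over $x$ gives (4.4). If $V=\emptyset$, this is (1.1). Conversely, a Kuhn-Tucker vector minimizes $\phi_{R^n}$. Its distance from $\lambda^j$ is then nonincreasing, so $V=\emptyset$. □

*Remark* 4.1. Inequality (4.4) is the estimate of [20, Theorem 4.2], with $P^=$ replaced by a subset $V$ which the iteration finds by itself. The set $V$ and the growth rates do not depend on the starting prices, although the finite limits may. A resource in $V$ need not be valuable on its own. For $f(x)=x$ and $g^1(x)=g^2(x)=x^2$, both prices diverge, and the two resources must be bought together.

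*Remark* 4.2. The proximal method of multipliers [17] with a fixed parameter iterates a nonexpansive map of $(x,\lambda)$, which is tame under (H1). By Theorem 4.1(i), each of its multipliers is either bounded or asymptotic to some $a(\log_ij)^\alpha$. Theorem 4.1(i) likewise covers the Douglas-Rachford iteration for two tame closed proper convex functions. For these methods we do not claim that the bounded coordinates converge.

*Example* 4.1. The program in [20, Example 4.1] has $f=x_2$, $g^1=x_1^2+x_2^2-2$ and $g^2=\sqrt2-x_1$. In the orthonormal coordinates given by $3\lambda=\xi\,(1,2\sqrt2)+\eta\,(-2\sqrt2,1)$,

$$-q=\frac{3(1+9\eta^2)}{4(\xi-2\sqrt2\,\eta)}\qquad(\lambda_1>0).$$

The curve $\xi=(9t/4)^{1/3}$, $\eta=-\sqrt2/(9\xi)$ satisfies (3.4) for $A=\partial(-q)$, with error $O(t^{-4/3})$. By (4.2) it stays at bounded distance from every descent path. Hence $\Lambda(t)=(t/12)^{1/3}(1,2\sqrt2)$ and $V=\{1,2\}$. This agrees with the two infinite marginal values found in [20].

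*Example* 4.2. We show that $\log_{m-1}$ can occur. Let $\phi_0=0$. For $\mu\in R$ and $y\in R^{m-1}$ define

$$\phi_m(\mu,y)=\frac1\omega,\qquad\omega=\mu-\frac{\phi_{m-1}(y)}\mu,$$

when $\mu>0$ and $\omega>0$, and let $\phi_m=+\infty$ otherwise. If $\sqrt{\phi_{m-1}}$ is convex, then $\omega$ is concave, so $\sqrt{\phi_m}$ and $\phi_m$ are convex. By induction, $\phi_m$ is a closed convex semialgebraic function. Its domain lies in the positive orthant, and its infimum $0$ is not attained. Its gradient flow is

$$\dot\mu=\frac{1+\phi_{m-1}(y)/\mu^2}{\omega^2},\qquad\dot y=-\frac{\nabla\phi_{m-1}(y)}{\omega^2\mu}.$$

Here $\phi_{m-1}(y)$ is nonincreasing and $\dot\mu\ge\mu^{-2}$, so $\omega\sim\mu\sim(3t)^{1/3}$. The curve $y$ follows the gradient flow of $\phi_{m-1}$ in the time $\int\omega^{-2}\mu^{-1}dt\sim\frac13\log t$. By induction, $\lambda=(\mu,y)$ satisfies

$$\lambda_1\sim(3t)^{1/3},\qquad\lambda_k\sim(\log_{k-1}t)^{1/3}\quad(2\le k\le m).\tag{4.7}$$

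To obtain a program, let $C=\{x=(x_0,\dots,x_m):(1,\lambda)\cdot x\ge-\phi_m(\lambda)\text{ for all }\lambda\}$, and put

$$f(x)=x_0+\operatorname{dist}(x,C),\qquad g^k(x)=x_k+\operatorname{dist}(x,C).$$

These functions are finite, convex and semialgebraic. For $\lambda\ge0$ we have $|(1,\lambda)|\le1+\sum\lambda_k$, so $q(\lambda)=\inf_C(1,\lambda)\cdot x=-\phi_m(\lambda)$. The origin is optimal and there is no duality gap. The minimum in (1.2) is attained at $(\phi_m^*(u_j),-u_j)$, where $\phi_m^*$ is the conjugate and $u_j$ is the subgradient produced by the proximal step for $\phi_m$. The flow and the iteration have the same expansion, so the multipliers obey (4.7) at $t=t_j$.

*Example* 4.3. "Analytic" cannot be replaced by "$C^\infty$" in (H2). Let $h$ and $a$ be the $C^\infty$ functions which vanish for $s\le0$ and satisfy, for $s>0$,

$$h'(s)=\exp(-1/s^2),\qquad a(s)=\kappa\exp(-1/s)\sin(1/s).$$

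Choose $\kappa>0$ so small that $|a''|\le1$. On $R^2$ take the convex functions

$$f=-s-y,\qquad g^1=h(s),\qquad g^2=y+s^2+a(s),\qquad g^3=y+s^2-a(s).$$

The origin is the only solution, $P^==\{1\}$, and there is no Kuhn-Tucker vector. So $\lambda^j$ is unbounded. Let $\rho_j=1$ and $x^j=(s_j,y_j)$. Stationarity gives

$$\lambda_2^j+\lambda_3^j=1,\qquad\lambda_1^jh'(s_j)=1-2s_j-(\lambda_2^j-\lambda_3^j)a'(s_j).$$

Since $|a'(s)|\le|s|$, we get $0<s_j\le1$ and $\lambda_1^jh'(s_j)\le1$. So $\lambda_1^j$ increases to infinity in steps $h(s_j)\le1$. It follows that $s_j\to0$ and $\lambda_1^jh'(s_j)\to1$. Therefore

$$1/s_j=(\log\lambda_1^j)^{1/2}+o(1).$$

For $j\ge2$, the update (1.2) makes $\lambda_2^j$ the projection of $\lambda_2^{j-1}+a(s_j)$ onto $[0,1]$.

For a large integer $N$, the number $(\log\lambda_1^j)^{1/2}$ lies between $(N+\frac13)\pi$ and $(N+\frac23)\pi$ for at least $\exp(N^2)$ consecutive indices. For these indices, $(-1)^Na(s_j)\ge\frac\kappa2\exp(-(N+1)\pi)$. Hence $\lambda_2^j$ reaches $1$ for each large even $N$, and $0$ for each large odd $N$. It has no limit.

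To summarize, under (H1) or (H2) the iteration (1.2)-(1.3) assigns each resource a limiting price in $[0,\infty]$, and the program alone determines which prices diverge and how fast. With a finite optimal value and no duality gap, the finite limits satisfy the shadow price inequality (4.4). The proof relies on Puiseux series and on the boundedness of the penalty parameters. It leaves open the case of unbounded parameters, and that of data which are merely definable in $R_{an,\exp}$.
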